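# The Trace Ratio Problem in $O(\log^2 m\,\log\log(1/\epsilon))$ Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The trace ratio (TR) problem underlies many dimensionality reduction methods and is usually solved through a sequence of eigenvalue problems. We ask how many are needed. For positive-semidefinite matrices of order $m$ such that the denominator never vanishes, we give a deterministic method that reaches relative accuracy $\epsilon$ with $O(\log^2 m\,\log\log(1/\epsilon))$ eigenvalue problems of order at most $m$, some of them non-Hermitian, in exact arithmetic. The bound is global and involves no eigenvalue gap or condition number. In contrast, the Newton and decomposed Newton methods, started at zero, admit no bound in terms of $m$ and $\epsilon$ alone. At condition number 3, they can still take $m/2$ iterations where the new method needs $O(\log^3 m)$ eigenvalue problems. The dependence on $\epsilon$ is optimal in an algebraic model of computation, already for $m=4$.

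**Index Terms**—Dimensionality reduction, trace ratio (TR), eigenvalue perturbation, prune and search, worst-case complexity.

## I. INTRODUCTION

Linear discriminant analysis and many graph embedding methods select a subspace by maximizing a ratio of two traces. The problem is often replaced by the ratio trace problem, which has a different solution but costs a single generalized eigendecomposition. A basic question is therefore how many eigenvalue problems the original criterion costs.

Guo *et al.* [1] solved the TR problem by bisection, and Wang *et al.* [2] by the iterative trace ratio (ITR) algorithm. Jia, Nie, and Zhang [3] identified ITR with Newton's method. They also introduced the decomposed Newton's method (DNM), which linearizes every eigenvalue separately. These methods have complementary weaknesses. Bisection is insensitive to the data, but gains only one bit per eigendecomposition. The Newton methods converge rapidly in the end, but the data determine when this begins.

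In this paper, we obtain the doubly logarithmic cost of quadratic convergence as a global bound. For every positive-semidefinite instance with nonvanishing denominator, $O(\log^2 m\,\log\log(1/\epsilon))$ exactly solved eigenvalue problems suffice, with an absolute constant. To our knowledge, no earlier method has a bound polynomial in $\log m$ and $\log\log(1/\epsilon)$, even for well-conditioned data. We prove that ITR and DNM do not have one.

The starting point is the picture behind DNM, in which the spectrum is an arrangement of $m$ straight lines. For straight lines, the prune-and-search technique of Megiddo [4] and Dyer [5] uses medians to discard a constant fraction of the lines at once. Eigenvalues of noncommuting matrices bend and interact, so they cannot be discarded individually. We show that a median eigenvalue of a suitable compression serves the same purpose.

The paper is organized as follows. Section II states the problem and reviews earlier work. Section III presents the method and proves its bound. Section IV gives the lower bounds, and Section V concludes.

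## II. THE TRACE RATIO PROBLEM

### A. Trace Ratio and Trace Difference

We write $A$ and $B$ for the matrices called $S_p$ and $S_l$ in [3].

**Definition 1 (Trace Ratio):** Let $1\le d<m$, and let $A,B$ be real symmetric positive-semidefinite $m\times m$ matrices with $\operatorname{rank}B>m-d$. The TR problem is to find an $m\times d$ matrix attaining

$$\lambda^*=\max_{W^TW=I}\rho(W),\qquad \rho(W)=\frac{\operatorname{Tr}[W^TAW]}{\operatorname{Tr}[W^TBW]}.$$

The rank condition, also used in [3], says exactly that the denominator never vanishes.

Let $\beta_1(\lambda)\ge\dots\ge\beta_m(\lambda)$ be the eigenvalues of $S(\lambda)=A-\lambda B$. Each is nonincreasing in $\lambda$. By Ky Fan's maximum principle, the trace difference function is

$$f(\lambda)=\max_Q\operatorname{Tr}[QS(\lambda)]=\sum_{j=1}^d\beta_j(\lambda),$$

where $Q$ ranges over the orthogonal projectors of rank $d$. It is convex and strictly decreasing, and its zero is $\lambda^*$ [1], [3]. Thus one eigendecomposition tells on which side of a given point $\lambda^*$ lies.

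By an *eigenvalue problem* we mean either the eigendecomposition of a real symmetric matrix or the computation of the eigenvalues of a complex matrix, of order at most $m$. All computations are exact. Logarithms are to base 2 unless indicated otherwise. The *median eigenvalue* of a symmetric matrix of order $k$ is its $\lceil k/2\rceil$th largest eigenvalue.

### B. Previous Works

ITR sets $\lambda_{t+1}=\rho(W_t)$, where $W_t$ consists of $d$ leading eigenvectors of $S(\lambda_t)$. DNM takes all the eigenvectors $w_j$ of $S(\lambda_t)$ and forms the affine functions $w_j^TS(\lambda)w_j$. Its next iterate is the point where the $d$ largest of them sum to zero.

Zhang, Liao, and Ng [6] proved that ITR converges globally at a linear rate depending on the spectrum of $B$. They also proved local quadratic convergence when $\beta_d(\lambda^*)>\beta_{d+1}(\lambda^*)$, and later superlinear convergence without this gap [7]. The same iteration is analyzed in [8] and [9], and a subspace method is given in [10].

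Global $\log\log(1/\epsilon)$ bounds are known for zeros of polynomials [11] and for a class of real functions that covers the trust-region subproblem [12]. They do not settle our question. The function $f$ need not be smooth, and the natural polynomial equation for $\lambda^*$ has degree up to $\binom md$.

Besides prune and search, we borrow three ideas:

- the rule for adapting the step size, from Abbott's quadratic interval refinement [13], which was applied to root clusters in [14];
- the pairing of eigenvectors used for higher-rank numerical ranges [15];
- a Bernstein inequality for rational functions [16], of which we prove the crude form we need.

## III. THE MEDIAN LINE METHOD

### A. Properties of the Optimum

We first find a starting interval whose quality does not depend on conditioning.

**Lemma 1:** Let $b_0>0$ be the $d$th smallest eigenvalue of $B$, and let $\theta$ be the largest generalized eigenvalue of the pair $(A,B+db_0I)$. Then $\theta\le\lambda^*\le(1+d^2)\theta$.

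*Proof:* Every $Q$ satisfies $\operatorname{Tr}[QB]\ge b_0$, so

$$\operatorname{Tr}[QA]\le\theta(\operatorname{Tr}[QB]+d^2b_0)\le(1+d^2)\theta\operatorname{Tr}[QB].$$

Conversely, take a unit vector $v$ with $v^TAv=\theta(v^TBv+db_0)$. The span of the $d$ lowest eigenvectors of $B$ contains $d-1$ orthonormal vectors orthogonal to $v$. Together with $v$, they give a ratio of at least $v^TAv/(v^TBv+(d-1)b_0)\ge\theta$. ■

The remaining notation of this subsection is used only in the analysis. Put $\mu=\beta_d(\lambda^*)$, and fix orthonormal coordinates in which

$$N=S(\lambda^*)-\mu I=\operatorname{diag}(\nu_1,\dots,\nu_m),\qquad \nu_1\ge\dots\ge\nu_d=0\ge\dots\ge\nu_m.$$

Let $P$ project onto the first $d$ coordinates. Put $s=\operatorname{Tr}[PB]>0$ and $N_-=(|N|-N)/2$.

For a rank-$d$ projector $Q$, write $D=Q-P$ and $p_j=(D^2)_{jj}$. Since $Q^2=Q$, we have $p_j=1-Q_{jj}$ for $j\le d$ and $p_j=Q_{jj}$ for $j>d$. Using $\operatorname{Tr}D=0$ and $f(\lambda^*)=0$, we obtain

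$$\operatorname{Tr}[QS(\lambda^*+x)]=-q-x\operatorname{Tr}[QB],\qquad q=\sum_j|\nu_j|p_j. \tag{1}$$

For $t>0$, define

$$n(t)=\#\{j:|\nu_j|\le st\},\qquad \varphi(t)=\frac{f(\lambda^*-t)}{st}-1.$$

Both functions are nondecreasing, the second by convexity. Moreover, $1\le n(t)\le m$ and $\varphi(t)\ge0$.

**Definition 2 (Critical Lengths):** For $0<r<1$, the *$r$-critical lengths* are the jump points of $t\mapsto\lfloor\log_{4/3}n(t)\rfloor$, together with

$$\delta_1=\sup\{t>0:B\preceq r^{-2}(sI+N_-/t)\},\qquad \delta_2=\sup\{t>0:\varphi(t)\le r^2\}.$$

The values $0$ (for an empty set) and $\infty$ are allowed.

There are at most $2+\log_{4/3}m$ critical lengths. By monotonicity, the condition defining $\delta_1$ or $\delta_2$ holds for every smaller positive $t$.

### B. The Proposed Method

The method maintains an interval with $l<\lambda^*<u$. Put

$$\delta=u-l,\qquad \Delta=-f(u)>0,\qquad \beta=\beta_d(u).$$

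For real $b$ and nonreal $c$, let $\mathcal C(c,b)$ be the set of real parts of the roots $z$ of

$$\det\big[S(z)-(c-b(z-u))I\big]=0. \tag{2}$$

These roots are the points where the spectrum meets a complex line of slope $-b$. They equal $u+1/\zeta$, where $\zeta$ runs over the nonzero eigenvalues of $(S(u)-cI)^{-1}(B-bI)$. Hence there are at most $m$ of them, and they cost one eigenvalue problem.

A *trial with ratio $r$* generates three groups of candidates for $\lambda^*$.

1) **Newton step.** Take the ITR step from $l$.

2) **Horizontal line.** Take $u$ and the members of $\mathcal C(\beta+\Delta+\mathrm i\Delta,0)$.

3) **Median line.** Put $H=r^{-13}\Delta$ and $h=r^4\Delta$.
   - Let the columns of $V$ be the $k$ orthonormal eigenvectors of $S(u)$ whose eigenvalues lie within $H$ of $\beta$.
   - Diagonalize the compression of $B$ to the range of $V$. This gives orthonormal vectors $v_1,\dots,v_k$ with Rayleigh quotients $b_1\ge\dots\ge b_k$. Put $b=b_{\lceil k/2\rceil}$.
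   - For each $j\le\lceil k/2\rceil$, choose a unit vector in $\operatorname{span}\{v_j,v_{k+1-j}\}$ with Rayleigh quotient $b$. This is possible because $b_j\ge b\ge b_{k+1-j}$. These vectors form a matrix $U$ with
   $$U^TU=I,\qquad U^TBU=bI. \tag{3}$$
   - Let $\tau$ be the median eigenvalue of $U^TS(u)U$, and take the members of $\mathcal C(\tau+\mathrm ih,b)$.

The trial *succeeds* if some candidate lies within $r\delta$ of $\lambda^*$. To test this, sort the at most $4m+4$ endpoints of the intervals of radius $r\delta$ around the candidates. Then locate $\lambda^*$ among them by binary search on the sign of $f$. A trial thus costs $O(\log m)$ eigenvalue problems. Table I gives the complete method.

**TABLE I. THE MEDIAN LINE METHOD**

> **Input:** $A$, $B$, $d$, $\epsilon$.
>
> 1. Set $[l,u]=[\theta,(1+d^2)\theta]$, $n_0=\lceil3\log(5m)\rceil$, and the level $j=0$.
> 2. If $(u-l)/l\le\epsilon$, output $d$ leading eigenvectors of $S(l)$.
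> 3. If $j=0$, bisect $[l,u]$ $n_0$ times and count this as a success. Otherwise run a trial with ratio $r_j=2^{-n_02^j}$. If it succeeds, intersect $[l,u]$ with a candidate's interval that contains $\lambda^*$.
> 4. Increase $j$ by one after a success and decrease it by one after a failure. Go to 2.
>
> If $f$ vanishes at an initial endpoint or at any tested point, stop at once and output $d$ leading eigenvectors there.

**Theorem 1 (Main Theorem):** For every instance of Definition 1 and every $0<\epsilon\le1/4$, the method outputs $W$ with $W^TW=I$ and $\rho(W)\ge(1-\epsilon)\lambda^*$. It solves at most

$$C\log^2m\,\log\log(1/\epsilon)$$

eigenvalue problems, where $C$ is an absolute constant. The remaining work is $O(m^3)$ arithmetic operations, comparisons, and square roots per eigenvalue problem.

### C. Convergence Analysis

Theorem 1 will follow from the fact that a trial can fail only near a critical length.

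**Theorem 2:** Let $r\le(5m)^{-3}$. If $[r^{14}\delta,r^{-14}\delta]$ contains no $r$-critical length, then the trial with ratio $r$ succeeds.

Fix a trial with $r\le(5m)^{-3}$. Multiplying $A$ and $B$ by positive constants rescales the interval, the candidates, and the critical lengths by a common factor. We may therefore assume $s=\delta=1$ until Theorem 2 is proved. Put

$$K=r^{-2},\qquad x=u-\lambda^*\in(0,1),\qquad y=\mu-\beta.$$

Between $\lambda^*$ and $u$, the $d$ leading eigenvalues fall by $\Delta$ in total, and none of them rises. Together with (1) for $Q=P$, this gives $0\le y\le\Delta\le1$.

The first lemma shows that the horizontal line removes the influence of conditioning.

**Lemma 2:** If the trial fails, then $\Delta\ge r^2$ and $B\preceq K(I+N_-)$.

*Proof:* Put $a_j=(\nu_j+y-\Delta)/\Delta$. Then $|a_j|\le1+|\nu_j|/\Delta$, and $a_j>0$ implies $j\le d$. For $c=\beta+\Delta+\mathrm i\Delta$, we have $S(\lambda^*)-cI=\Delta\operatorname{diag}(a_j-\mathrm i)$.

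The nonzero eigenvalues of $(S(\lambda^*)-cI)^{-1}B$ are the numbers $1/(z-\lambda^*)$, where $z$ solves (2) with $b=0$. Since the trial fails, the trace of this matrix has modulus at most $m/r$. With $g=m\Delta/r$, its real and imaginary parts give

$$\Big|\sum_j\frac{a_jB_{jj}}{1+a_j^2}\Big|\le g,\qquad \sum_j\frac{B_{jj}}{1+a_j^2}\le g.$$

Now use $|a|=2\max(a,0)-a$, the inequality $2a\le10m+a^2/(10m)$, and $\sum_{j\le d}B_{jj}=1$. We get

$$\Theta:=\sum_j\frac{(1+|a_j|)B_{jj}}{1+a_j^2}\le2g+10mg+\frac1{10m}\le11mg+\frac1{10m}. \tag{4}$$

Let $L=\operatorname{diag}(1+|a_j|)$. The positive-semidefinite matrix $L^{-1/2}BL^{-1/2}$ has trace at most $\Theta$. Hence

$$B\preceq\Theta L\preceq\Theta(2I+|N|/\Delta). \tag{5}$$

Let $Q$ attain $f(u)$. By (1), $q+x\operatorname{Tr}[QB]=\Delta$. Also $x>r$, because $u$ is a candidate. From $P=Q-D$, (5), and (4), we obtain

$$1=\|B^{1/2}P\|_F^2\le2\operatorname{Tr}[QB]+2\operatorname{Tr}[BD^2]\le\frac{2\Delta}r+2\Theta(2m+1)\le g+55m^2g+\frac12.$$

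Thus $1\le111m^2g$, which gives $\Delta\ge r/(111m^3)\ge r^2$.

The same inequality and (4) give $\Theta\le23mg$. So (5) yields $B\preceq(46m^2/r)(I+|N|)$. Finally, $PBP\preceq P$ because its trace is 1, and therefore

$$B\preceq2PBP+2(I-P)B(I-P)\preceq2P+\frac{92m^2}r(I-P)(I+N_-)\preceq K(I+N_-).\qquad ■$$

The next lemma is the prune-and-search step. Suppose that most eigenvalues near $\mu$ are in fact extremely close to it. Then the line through $(u,\tau)$ with slope $-b$ almost passes through the unknown point $(\lambda^*,\mu)$. No gap in the spectrum is required.

**Lemma 3:** Suppose that $\Delta\ge r^2$, $B\preceq K(I+r^{14}N_-)$, and $n(r^{-14})<\frac43n(r^7)$. Then

$$0\le b\le4mK,\qquad |\tau+bx-\mu|\le h. \tag{6}$$

*Proof:* We have $r^{-11}\le H\le r^{-13}$, so $\alpha:=K/H\le r^9$. Write

$$S(u)-\beta I=N-E,\qquad E=xB-yI,$$

and define the norm $\|v\|_H^2=v^T(I+|N|/H)v$. Since $-I\preceq E\preceq B\preceq K(I+|N|/H)$, all real vectors satisfy

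$$|v^TEw|\le K\|v\|_H\|w\|_H. \tag{7}$$

*Step 1: eigenvectors at $u$.* Let $w$ be a unit eigenvector of $N-E$ with eigenvalue $\omega$, and put $\Omega=\max(H,|\omega|)$. Split $w=w'+w''$, where $w'$ consists of the coordinates with $|\nu_j|\le2\Omega$. Then $\|w'\|_H^2\le3\Omega/H$.

On the other coordinates, $\nu_j-\omega$ has the sign of $\nu_j$ and modulus at least $(H+|\nu_j|)/3$. Take the inner product of $(N-\omega I)w=Ew$ with $\operatorname{sign}(N)w''$. By (7),

$$\frac H3\|w''\|_H^2\le K\|w''\|_H\|w\|_H.$$

Thus $\|w''\|_H\le3\alpha\|w\|_H$. Since $9\alpha^2\le1/4$, it follows that

$$\|w\|_H\le2\sqrt{\Omega/H},\qquad \|w''\|\le6\alpha\sqrt{\Omega/H}. \tag{8}$$

For the columns of $V$, we have $\Omega=H$. Hence $0\le b\le\operatorname{Tr}[V^TBV]\le4mK$. Also, every unit vector in the range of $V$ has norm at most $6\alpha\sqrt m<1$ on the coordinates with $|\nu_j|>2H$. Projection onto the remaining coordinates is therefore injective on this range, so

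$$k\le n(2H)<\tfrac43n(r^7). \tag{9}$$

*Step 2: a large subspace on which the form $N$ is small.* Let $v$ be a unit vector supported on the coordinates with $|\nu_j|\le r^7$. For an eigenvector $w$ as above with $|\omega|>H$, (7) and (8) give

$$|\omega|\,|w^Tv|=|w^T(N-E)v|\le r^7+2\sqrt2K\sqrt{|\omega|/H}\le4K\sqrt{|\omega|/H}.$$

Hence $|w^Tv|\,\|w\|_H\le8\alpha$. Summing over these eigenvectors, we see that $v_\perp=(I-VV^T)v$ satisfies $\|v_\perp\|_H\le8m\alpha\le1/2$. The projection $\tilde v=v-v_\perp$ thus has $\|\tilde v\|^2\ge3/4$, and

$$|\tilde v^TN\tilde v|\le r^7+2r^7\|v_\perp\|+H\|v_\perp\|_H^2\le(2+64m^2)r^7\le\tfrac34r^6.$$

So the range of $V$ contains a subspace of dimension $n(r^7)$ on which the Rayleigh quotient of $N$ lies in $[-r^6,r^6]$.

*Step 3: the median.* By (9), this subspace has codimension less than $k/4$ in the range of $V$. The range of $U$ has dimension $\lceil k/2\rceil$, so the two intersect in more than half of that dimension. By the Courant–Fischer theorem, the median eigenvalue of $U^TNU$ lies in $[-r^6,r^6]$.

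By (3), $U^TNU=U^TS(u)U+(bx-\mu)I$. That median eigenvalue is therefore $\tau+bx-\mu$. Since $r^6\le h$, (6) follows. ■

We now show that, unless the median line locates $\lambda^*$, the function $f$ is almost linear just to the left of $\lambda^*$.

**Lemma 4:** If the trial fails and (6) holds, then $\varphi(r^{14})\le r^2$.

*Proof:* By Lemma 2, $r^6\le h\le r^4$. Put $B'=B-bI$. Call an index $j$ *inner* if $|\nu_j|\le h$ and *outer* otherwise. Let $\Pi$ project onto the inner coordinates.

*Step 1: the inner block.* At $z=\lambda^*+\zeta$, the inverse of the matrix in (2) for the median line is

$$G(\zeta)=\big[N-(\tau+bx-\mu+\mathrm ih)I-\zeta B'\big]^{-1}.$$

For real $\zeta$, we have $\|G(\zeta)\|\le1/h$. The determinant has at most $m$ roots $\zeta_j$, counted with multiplicity. None is real, and $|\zeta_j|>r$ because the trial fails.

For complex unit vectors $v,w$, consider the rational function

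$$v^*G(\zeta)w\prod_{\operatorname{Im}\zeta_j>0}\frac{\zeta-\zeta_j}{\zeta-\bar\zeta_j}.$$

It has no pole in the upper half-plane. It is bounded by $1/h$ on the real axis, and hence at infinity. By the maximum principle, it is bounded by $1/h$ on the whole upper half-plane.

If $|\zeta|\le r/(2m+1)$, each factor of the product has modulus at least $(1+1/m)^{-1}$. Arguing in the same way in the lower half-plane, we get $\|G(\zeta)\|\le e/h$ on this disk. Cauchy's estimate gives

$$\|G(0)B'G(0)\|=\Big\|\frac{dG}{d\zeta}(0)\Big\|\le\frac{e(2m+1)}{rh}.$$

The matrix $G(0)^{-1}$ is diagonal, and by (6) its inner entries have modulus at most $\sqrt5h$. Therefore

$$\|\Pi B'\Pi\|\le\frac{5e(2m+1)h}r\le34mr^3\le\frac{r^2}{2m}. \tag{10}$$

*Step 2: the other entries.* Let $T_j$ be the diagonal entries of $I+N_-$. Lemma 2 and (6) give

$$|B'_{ij}|\le4mK\sqrt{T_iT_j}.$$

Take any rank-$d$ projector $Q$, with $D,p_j,q$ as in (1), and put $\xi=\sqrt{q/h}$. An outer index satisfies $T_j\le2|\nu_j|/h$, so $T_jp_j\le2\xi^2$. An index with $T_j>2$ is outer and exceeds $d$. Thus a pair of indices that are not both inner falls into one of two cases.

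- One index, say $i$, is outer and the other has $T_j\le2$. Then $|D_{ij}|\le\sqrt{p_i}$ gives $\sqrt{T_iT_j}\,|D_{ij}|\le2\xi$.
- Both $T_i$ and $T_j$ exceed 2. Then $|D_{ij}|=|Q_{ij}|\le\sqrt{p_ip_j}$ gives $\sqrt{T_iT_j}\,|D_{ij}|\le2\xi^2$.

Since $\|D\|\le1$, the inner pairs contribute at most $r^2/2$ to $\operatorname{Tr}[DB']$, by (10). Using $8m^3K\le r^{-3}$, we conclude that

$$\operatorname{Tr}[QB]-1=\operatorname{Tr}[DB']\le\frac{r^2}2+r^{-3}(\xi+\xi^2).$$

Put $t=r^{14}$ and choose $Q$ attaining $f(\lambda^*-t)$. By (1) and $r^{11}\le h/2$,

$$t\varphi(t)\le\frac{r^{16}}2+r^{11}\xi-\frac h2\xi^2\le\frac{r^{16}}2+\frac{r^{22}}{2h}\le r^{16}.\qquad ■$$

*Proof of Theorem 2:* Suppose that the trial fails, although $[r^{14},r^{-14}]$ contains no critical length. Lemma 2 gives $\delta_1\ge1$, and so $\delta_1>r^{-14}$. The absence of jump points gives $n(r^{-14})<\frac43n(r^7)$. Thus Lemma 3 applies, and Lemma 4 gives $\delta_2\ge r^{14}$. Consequently $\delta_2>r^{-14}$, and in particular $\varphi(2)\le r^2$.

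Let $t=\lambda^*-l\le1$. The Newton candidate is $l+f(l)/s_l\le\lambda^*$, where $-s_l$ is a subgradient of $f$ at $l$. We have $f(l)\ge t$ and

$$f(l)+s_lt\le f(\lambda^*-2t)\le2t(1+r^2).$$

Hence $s_l\le1+2r^2$, and the candidate lies within $2r^2\le r$ of $\lambda^*$. This contradicts the failure of the trial. ■

*Proof of Theorem 1:* An output at a zero of $f$ is optimal. An output in line 2 satisfies $\rho(W)\ge l\ge(1-\epsilon)\lambda^*$, since $f(l)\ge0$ and $\lambda^*\le(1+\epsilon)l$. It remains to count the executions of line 3.

For $j\ge1$, a success at level $j-1$ multiplies $\delta$ by at most $2r_j^{1/2}\le r_j^{1/4}$. Such a success precedes every execution at level $j$. If line 3 runs at a level $j\ge2$, the stopping test therefore gives

$$\epsilon<d^2r_j^{1/4}\le2^{-2^j}.$$

So line 3 runs only at levels $j\le J:=\log\log(1/\epsilon)$.

Fix a level $j\ge1$. Its critical lengths depend only on the instance and on $r_j$. By Theorem 2, every failure at this level has $\delta\in[r_j^{14}t,r_j^{-14}t]$ for some critical length $t$. Between two failures at level $j$ there is a success at level $j-1$. Each such interval therefore accounts for at most $4\cdot28+1=113$ failures.

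In total, there are at most $113(2+\log_{4/3}m)J$ failures. The successes outnumber the failures by the current level, which is at most $J+1$. Each execution costs $O(\log m)$ eigenvalue problems, and the other operations consist of matrix products, inversions, sorting, and scalar work. ■

### D. Singular Matrices and Multiple Eigenvalues

The proof allows $A$ and $B$ to be singular, the eigenvalues of $S(\lambda)$ to be multiple, and the optimal subspace to be nonunique. If the null space of $B$ has dimension at least $d$, Definition 1 does not apply. The substitute suggested in [3] maximizes the numerator within that null space, which takes two eigendecompositions.

## IV. DISCUSSION

### A. Bisection

Bisection [1], started from Lemma 1, uses $O(\log(d/\epsilon))$ eigenvalue problems regardless of conditioning. Theorem 1 improves the dependence on $\epsilon$ exponentially, at the price of a factor $\log^2m$. The two methods can be interleaved to obtain the smaller of the two bounds, up to a factor of two.

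### B. ITR and DNM

No sharper analysis of the existing Newton methods could give Theorem 1. The following examples have simple eigenvalues, as assumed in [3].

**Theorem 3:** Start ITR or DNM at $\lambda_0=0$.

1) For every $\kappa\ge1$, there is an instance with $m=2$ and with $B$ of condition number $\kappa$ on which reaching $\frac34\lambda^*$ takes at least $\frac12\log\kappa-2$ iterations.

2) For every even $m$ and every integer $n\ge1$, there is an instance with $B$ of condition number 3 on which relative accuracy $\epsilon=(6m)^{-m2^{n-1}}$ takes more than $mn/2$ iterations.

*Proof:* 1) Take $d=1$, $B=\operatorname{diag}(\kappa,1)$, and $A=vv^T$ with $v=(\sqrt\kappa,1)^T$. The direction $(1,\sqrt\kappa a)^T$ has ratio $1+2a/(1+a^2)$, so $\lambda^*=2$. Write $\lambda_t=1+x_t$. Then

$$S(\lambda_t)=\begin{bmatrix}-\kappa x_t&\sqrt\kappa\\ \sqrt\kappa&-x_t\end{bmatrix}.$$

The leading eigenvector has $a>0$ and the other has $a<0$, so the two methods coincide. The first row of the eigenvalue equation gives $a=x_t+\beta_1/\kappa$. Since $\beta_1\le\kappa\max(-x_t,0)+\sqrt\kappa$,

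$$x_{t+1}\le2a\le2\max(x_t,0)+2\kappa^{-1/2}.$$

From $x_0=-1$ we get $x_t\le(2^{t+1}-2)\kappa^{-1/2}$, and the claim follows.

2) Let $d=m/2$ and $\gamma_j=\frac12(12d)^{-(j-1)2^n}$. Let $\bar\gamma$ be the mean of $\gamma_1,\dots,\gamma_d$. Take $A$ and $B$ block diagonal, with positive-semidefinite blocks

$$B_j=\begin{bmatrix}3/2&0\\0&1/2\end{bmatrix},\qquad A_j=B_j+\frac12\begin{bmatrix}-\bar\gamma&\gamma_j\\ \gamma_j&-\bar\gamma\end{bmatrix},\qquad j=1,\dots,d.$$

The eigenvalues of $S(1-y)$ are $y-\bar\gamma/2\pm\frac12\sqrt{y^2+\gamma_j^2}$, so $\lambda^*=1$. Put $y_t=1-\lambda_t$ and $R_j=\sqrt{y_t^2+\gamma_j^2}$. When $y_t>0$, the linearized eigenvalues are

$$y-\frac{\bar\gamma}2\pm\frac{y_ty+\gamma_j^2}{2R_j}.$$

For every $y\ge0$, those with a plus sign are the $d$ largest. Both methods therefore give, for each $j\le d$,

$$y_{t+1}=\frac{\sum_i\gamma_i(1-\gamma_i/R_i)}{\sum_i(2+y_t/R_i)}\ge\frac{\gamma_j}{12d}\min(1,y_t/\gamma_j)^2.$$

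Here we used $1-(1+a^2)^{-1/2}\ge\min(1,a)^2/4$ for $a\ge0$. Iterating $n$ times shows that $y_t\ge\gamma_j$ implies

$$y_{t+n}\ge\gamma_j(12d)^{1-2^n}=12d\,\gamma_{j+1}.$$

Since $y_0=1\ge\gamma_1$, we obtain $y_{dn}\ge12d\,\gamma_{d+1}>\epsilon$. The errors of both methods are nonincreasing, which completes the proof. ■

For $n=1$, both methods need more than $m/2$ eigendecompositions, while Theorem 1 gives $O(\log^3m)$ eigenvalue problems at the same accuracy.

### C. Optimality in $\epsilon$

Fix $m=4$. Consider computations that start from the entries of $A,B$ and a fixed finite set of rationals. They may use arithmetic, complex conjugation, comparisons, and the extraction of roots of monic polynomials of degree at most 4. The tolerance $\epsilon$ may enter only through comparisons.

An eigenvalue problem takes $O(1)$ such operations, with eigenvectors obtained by elimination and orthonormalization. The proposed method thus uses $O(\log\log(1/\epsilon))$ operations. The following matching bound is in the spirit of the lower bound for polynomial zeros in [11].

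**Theorem 4:** There is an instance with $m=4$ and $d=2$ on which every such computation needs $\Omega(\log\log(1/\epsilon))$ operations to approximate $\lambda^*$ to relative accuracy $\epsilon$.

*Proof:* Let $A$ be the Gram matrix of $(1,0),(0,1),(1,1),(1,0)$, and let $B=\operatorname{diag}(0,1,1,2)$. The elementary symmetric functions of the eigenvalues of $S(\lambda)$ are

$$e_1=5-4\lambda,\quad e_2=5-15\lambda+5\lambda^2,\quad e_3=-10\lambda+12\lambda^2-2\lambda^3,\quad e_4=4\lambda^2-2\lambda^3.$$

Thus $\prod_{i<j}(\beta_i+\beta_j)=e_1e_2e_3-e_1^2e_4-e_3^2=2\lambda p(\lambda)$, where

$$p(\lambda)=18\lambda^5-165\lambda^4+541\lambda^3-795\lambda^2+525\lambda-125.$$

Since $\lambda^*>0$, it is a root of $p$. Modulo 2, $p$ reduces to the irreducible quartic $\lambda^4+\lambda^3+\lambda^2+\lambda+1$, so any proper factorization has a linear factor. Modulo 7, its leading coefficient is nonzero and its values at $0,\dots,6$ are $1,6,2,2,1,1,1$. This excludes a rational root. Hence $\lambda^*$ has degree 5 over $\mathbb Q$.

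After $T$ operations, all computed numbers and their complex conjugates lie in a field built by $O(T)$ extensions of degree at most 4. Its degree is $2^{O(T)}$ and is not divisible by 5. So no computed number $\lambda$ equals $\lambda^*$.

We now use standard facts about the logarithmic Weil height [17, Ch. 1]. One operation on numbers of height at most $\eta$ gives numbers of height at most $4\eta+\ln2$. A nonzero algebraic number of degree $k$ and height $\eta$ has modulus at least $e^{-k\eta}$. The number $\lambda-\lambda^*$ has degree and height $2^{O(T)}$, so $|\lambda-\lambda^*|\ge\exp(-2^{O(T)})$. ■

## V. CONCLUSION

Every positive-semidefinite TR problem with nonvanishing denominator can be solved to relative accuracy $\epsilon$ with $O(\log^2m\,\log\log(1/\epsilon))$ eigenvalue problems of at most its own order. ITR and DNM can be delayed at $\Omega(m)$ different scales by nearly coincident eigenvalues. Taking medians of compressions leaves only $O(\log m)$ such scales for each step size.

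These results concern worst-case complexity in exact arithmetic. We have not optimized the constants or run experiments, and we make no claim about speed or stability in floating-point arithmetic. Whether the factor $\log^2m$ can be removed remains open.

## REFERENCES

[1] Y. Guo, S. Li, J. Yang, T. Shu, and L. Wu, "A generalized Foley–Sammon transform based on generalized Fisher discriminant criterion and its application to face recognition," *Pattern Recognit. Lett.*, vol. 24, pp. 147–158, 2003.

[2] H. Wang, S. Yan, D. Xu, X. Tang, and T. Huang, "Trace ratio vs. ratio trace for dimensionality reduction," in *Proc. CVPR*, 2007.

[3] Y. Jia, F. Nie, and C. Zhang, "Trace ratio problem revisited," *IEEE Trans. Neural Netw.*, vol. 20, no. 4, pp. 729–735, 2009.

[4] N. Megiddo, "Linear-time algorithms for linear programming in $R^3$ and related problems," *SIAM J. Comput.*, vol. 12, pp. 759–776, 1983.

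[5] M. E. Dyer, "Linear time algorithms for two- and three-variable linear programs," *SIAM J. Comput.*, vol. 13, pp. 31–45, 1984.

[6] L.-H. Zhang, L.-Z. Liao, and M. K. Ng, "Fast algorithms for the generalized Foley–Sammon discriminant analysis," *SIAM J. Matrix Anal. Appl.*, vol. 31, pp. 1584–1605, 2010.

[7] L.-H. Zhang, L.-Z. Liao, and M. K. Ng, "Superlinear convergence of a general algorithm for the generalized Foley–Sammon discriminant analysis," *J. Optim. Theory Appl.*, vol. 157, 2013.

[8] T. T. Ngo, M. Bellalij, and Y. Saad, "The trace ratio optimization problem," *SIAM Rev.*, vol. 54, pp. 545–569, 2012.

[9] A. Beck and R. Sharon, "New results on multi-dimensional linear discriminant analysis," *Oper. Res. Lett.*, vol. 50, pp. 1–7, 2022.

[10] G. Ferrandi, M. E. Hochstenbach, and M. R. Oliveira, "A subspace method for large-scale trace ratio problems," arXiv:2402.02920, 2024.

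[11] J. Renegar, "On the worst-case arithmetic complexity of approximating zeros of polynomials," *J. Complexity*, vol. 3, pp. 90–113, 1987.

[12] Y. Ye, "Combining binary search and Newton's method to compute real roots for a class of real functions," *J. Complexity*, vol. 10, pp. 271–280, 1994.

[13] J. Abbott, "Quadratic interval refinement for real roots," arXiv:1203.1227, 2012.

[14] M. Sagraloff, "When Newton meets Descartes: A simple and fast algorithm to isolate the real roots of a polynomial," in *Proc. ISSAC*, 2012.

[15] M.-D. Choi, D. W. Kribs, and K. Życzkowski, "Higher-rank numerical ranges and compression problems," *Linear Algebra Appl.*, vol. 418, pp. 828–839, 2006.

[16] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, pp. 413–423, 1996.

[17] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*. Cambridge, U.K.: Cambridge Univ. Press, 2006.
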